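# Safe LMI Approximations of Nonnegative Quadratic and Polynomial Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system of linear matrix inequalities, possibly with auxiliary variables, is a *safe* approximation of a robust matrix inequality if every mapping it accepts is positive semidefinite over the unit ball. It is *$\rho$-tight* if it accepts every mapping that is positive semidefinite over the ball of radius $\rho$. We show that for $2\times2$ quadratic mappings in two or more variables, no safe approximation of any size is $\rho$-tight for any finite $\rho$. For $m\times m$ mappings of degree $d\ge1$ in $n$ variables, a finite factor is possible exactly when $n=1$, or $d=1$, or $m=1$ and $d\le3$. In these cases every factor above one is possible. For scalar cubics we obtain the factor $1+6\sqrt n$ with size $(n+1)^2+1$. Finally, in the $2\times2$ quadratic case we allow an additional margin of $\eta$ times the nominal value. For fixed $n\ge2$ and $\rho>1$, the least size of a safe approximation then lies between constant multiples of $(\log 1/\eta)^{1/2}$ and $(\log 1/\eta)^n$ as $\eta\to0$.

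**Keywords:** Linear Matrix Inequalities, Robust Optimization, Safe Approximation, Bi-Quadratic Functions, Spectrahedral Shadows.

**AMS subject classification:** 90C22, 90C17, 14P10.

## 1 Introduction

Let $q$ be a polynomial mapping from $\mathbb R^n$ to the symmetric $m\times m$ matrices. In robust optimization, the coefficients of $q$ depend on the design variables, the argument $x$ is an uncertain parameter, and one requires $q(x)\succeq0$ for all $\|x\|\le1$. To use semidefinite programming, this requirement must be replaced by a Linear Matrix Inequality (LMI) in the coefficients of $q$.

Luo, Sturm and Zhang [15] studied when an exact replacement exists for Quadratic Matrix Inequalities (QMIs). For $2\times2$ mappings they obtained one over the whole space. They also obtained one over the unit ball when the entries are co-centered at the origin, that is, have no linear terms. They left open the general $2\times2$ QMI over the ball, and raised a similar question for cubic polynomials over the sphere.

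When an exact LMI is not available, the usual remedy is a sufficient LMI condition. Its quality is measured by how much the uncertainty set must be inflated before the condition becomes necessary [3]. Finite inflation factors are known for affinely perturbed LMIs [2, 4], and for quadratic constraints over intersections of ellipsoids [5], although these problems are NP-hard. The $2\times2$ QMI looks like an easier candidate, since it has an exact LMI over the whole space. This suggests a question that, to our knowledge, has not been considered:

> *By how much must the ball be inflated before some safe LMI accepts every valid $2\times2$ QMI?*

We prove that for $n\ge2$ no inflation suffices, whatever the size of the LMI. The conclusion holds even if the inflated set is the whole space with one arbitrarily small ball removed (Theorem 3.2). We then answer the same question for all degrees and matrix sizes (Theorem 4.2). The infimum of the achievable factors is always one or infinity. Scalar cubics fall on the good side, and for them a polynomial-size LMI attains the factor $1+6\sqrt n$ (Theorem 4.1). For the $2\times2$ QMI we also show that a small additive margin restores approximability, and we bound the necessary LMI size from both sides (Theorems 5.1 and 5.2).

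The closest earlier work concerns exact representations. Scheiderer [16] proved that the cone of nonnegative forms has no LMI representation whenever it differs from the cone of sums of squares. He also excluded representations over the ball for $n\ge3$, $d\ge4$ and for $n=2$, $d\ge6$. Fawzi [10] simplified the method and applied it to separable states. Bodirsky, Kummer and Thom [7] treated sparse polynomials and copositive matrices. These arguments start from a nonnegative polynomial that is not a sum of squares. In our two basic cases, $2\times2$ quadratic mappings and bivariate quartics, every globally nonnegative member is a sum of squares, so a different obstruction is needed.

We borrow from [10, 12, 16] the passage from an LMI to sums of squares of finitely many functions, and from [10, 16] the idea of rescaling. We rescale around a line instead of a point. The certificates along the line are then forced to involve a rational function with a pole outside the uncertainty set. The pole moves with the data, and no finite-dimensional space contains all these functions.

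Concerning cubics, Hildebrand [13] found an exact LMI on the two-dimensional sphere. Semidefinite approximations of the maximum of a homogeneous cubic within a factor $O(\sqrt n)$ are also known; see [14]. Cartis and Zhu [9] prove exactness of sum-of-squares relaxations on small balls, with a radius depending on the instance. The guarantee in Theorem 4.1 is of a different type: one radius works for all inhomogeneous cubics, with no additive error.

Section 2 sets up the framework and proves the rescaling lemma. Section 3 contains the negative result. Section 4 treats cubics and completes the classification. Section 5 studies approximations with a margin.

We write $\mathcal S^m$ for the symmetric $m\times m$ matrices, $A\bullet B=\operatorname{tr}AB^T$ for the matrix inner product, and $\|\cdot\|$ for the Euclidean norm. The closed ball of radius $\rho$ about the origin is $B_\rho$.

## 2 Cones of Nonnegative Mappings and Their Approximations

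Fix positive integers $n,d,m$. Let $\mathcal P$ be the space of polynomial mappings $q:\mathbb R^n\to\mathcal S^m$ of degree at most $d$. For $D\subseteq\mathbb R^n$, put
$$\mathcal P_+(D)=\{q\in\mathcal P\mid q(x)\succeq0\text{ for all }x\in D\}.$$
For $d=2$ this is the cone $\mathcal{FC}_+(D,\mathbb R^m)$ of [15].

An *LMI set of size $N\ge1$* is a set of the form
$$\mathcal K=\{q\in\mathcal P\mid L(q,w)\succeq0\text{ for some }w\text{ with }(q,w)\in\mathcal E\}.\tag{1}$$
Here $w$ is a finite vector of auxiliary variables, $\mathcal E$ is an affine subspace, and $L$ is an affine mapping into $\mathcal S^N$ with arbitrary real coefficients. Several LMIs are regarded as one block diagonal LMI. We call $\mathcal K$ *safe* if $\mathcal K\subseteq\mathcal P_+(B_1)$, and *$\rho$-tight* if $\mathcal P_+(B_\rho)\subseteq\mathcal K$. These notions refer to the full space $\mathcal P$. Special families, such as those in [15, Section 3], can behave better.

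We shall use the following known result; see [8] and [15, Theorem 4.4].

**Proposition 2.1.** *A nonnegative bi-quadratic form in $(y,z)\in\mathbb R^2\times\mathbb R^l$ is a sum of squares of bilinear forms. In particular, $\mathcal P_+(\mathbb R^n)$ is an LMI set if $d=m=2$.*

We also need two standard facts of real algebraic geometry [6]. A surjective semialgebraic mapping has a semialgebraic right inverse. A semialgebraic function on an open semialgebraic subset of $\mathbb R^k$ is analytic outside the zero set of some nonzero polynomial.

The next lemma is a version of the factorization theorem of [12], in the semialgebraic form of [10, 16].

**Lemma 2.2.** *Let $\mathcal K\neq\emptyset$ be an LMI set of size $N$, and let $Z\subseteq\mathbb R^k$ be open and semialgebraic. Let $\ell_z$, $z\in Z$, be linear functionals on $\mathcal P$ that depend polynomially on $z$ and are nonnegative on $\mathcal K$. Then there are a nonzero polynomial $\varphi$ and a mapping $R:Z\to\mathcal S^{N+1}$, analytic where $\varphi\ne0$, such that each $q\in\mathcal K$ admits a matrix $Y\succeq0$ with*
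$$\ell_z(q)=Y\bullet R(z)^2\quad\text{for all }z\in Z.$$

**Proof.** Let $\mathcal A$ be the affine hull of the set of feasible pairs $(q,w)$ in (1). The kernel of $L$ at a relative interior point of this set is contained in the kernel of $L$ at every feasible pair, and hence at every point of $\mathcal A$. After this common kernel is removed, the LMI is strictly feasible on $\mathcal A$.

By semidefinite duality, for each $z\in Z$ there are $X\succeq0$ and $\mu\ge0$ with $\ell_z(q)=X\bullet L(q,w)+\mu$ on $\mathcal A$. Thus $R=\operatorname{diag}(X,\mu)^{1/2}$ satisfies
$$\ell_z(q)=\operatorname{diag}(L(q,w),1)\bullet R^2\quad\text{for all }(q,w)\in\mathcal A.$$
This is a semialgebraic condition on $(z,R)$, so $R$ can be chosen as a semialgebraic function of $z$. It is then analytic outside the zero set of a nonzero polynomial. For $q\in\mathcal K$, take $Y=\operatorname{diag}(L(q,w),1)$ with $(q,w)$ feasible. **Q.E.D.**

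We now magnify a neighborhood of a line. In the limit, the certificates become polynomial in the transversal directions and remain in a space of controlled dimension. Throughout the paper we put
$$p=(N+1)(N+2)/2.$$

**Lemma 2.3.** *Let $\Gamma\subseteq\mathbb R$ be nonempty and open. Let $R(s,\zeta)\in\mathcal S^{N+1}$ be analytic on an open set $\Omega\subseteq\mathbb R\times\mathbb R^k$ containing $\Gamma\times\{0\}$. Then there are*

- *a vector function $h(s,\zeta)$ on $\Gamma\times\mathbb R^k$, polynomial in $\zeta$, and*
- *a linear space $\mathcal G$ of symmetric matrices with $\dim\mathcal G\le p$,*

*with the following property. Suppose that $f(s,\zeta)$ is a polynomial, and that for every $\delta\in(0,1]$ there is $Y_\delta\succeq0$ with*
$$f(s,\zeta/\delta)=Y_\delta\bullet R(s,\zeta)^2\quad\text{on }\Omega.\tag{2}$$
*Then $f=h^TGh$ on $\Gamma\times\mathbb R^k$ for some positive semidefinite $G\in\mathcal G$.*

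**Proof.** Discard the components of $\Omega$ that do not meet $\Gamma\times\{0\}$. Let $U$ be the span of the entries of $R$. The case $U=\{0\}$ is trivial.

Expand the members of $U$ in powers of $\zeta$, with coefficients that are functions on $\Gamma$. Let $U_j$ consist of those members whose terms of degree less than $j$ vanish identically. By analyticity $\bigcap_jU_j=\{0\}$, so $U_j=\{0\}$ for large $j$.

Choose a basis $\psi_1,\dots,\psi_l$ of $U$ by lifting bases of the quotients $U_j/U_{j+1}$. Let $h_i$ be the lowest nonzero homogeneous term of $\psi_i$, and let $\nu_i$ be its degree in $\zeta$. By this choice, $h_1,\dots,h_l$ are linearly independent functions on $\Gamma\times\mathbb R^k$. At each point of this set,
$$h_i^\delta(s,\zeta):=\delta^{-\nu_i}\psi_i(s,\delta\zeta)$$
is defined for small $\delta$ and tends to $h_i(s,\zeta)$ as $\delta\to0$.

Write $R=\sum_i\psi_iR_i$ with constant symmetric matrices $R_i$, and define
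$$G_\delta(Y)=\big[\,\delta^{\nu_i+\nu_j}\operatorname{tr}(R_iYR_j)\,\big]_{i,j=1}^l .$$
The mapping $G_\delta:\mathcal S^{N+1}\to\mathcal S^l$ is linear and preserves positive semidefiniteness. Its range has dimension at most $p$. Fix a sequence $\delta\to0$ along which the orthogonal projectors onto these ranges converge, and let $\mathcal G$ be the range of the limit projector. Then $\dim\mathcal G\le p$. Neither $h$ nor $\mathcal G$ depends on $f$.

Now let $f$ satisfy (2). At each point of $\Gamma\times\mathbb R^k$ we have, for small $\delta$,
$$f=(h^\delta)^TG_\delta(Y_\delta)\,h^\delta.\tag{3}$$
Choose points $z_1,\dots,z_l$ in this set such that the vectors $h(z_i)$ form a basis of $\mathbb R^l$. Then
$$\sum_if(z_i)=G_\delta(Y_\delta)\bullet\sum_ih^\delta(z_i)h^\delta(z_i)^T,$$
and the last sum tends to a positive definite matrix. Hence the positive semidefinite matrices $G_\delta(Y_\delta)$ remain bounded. Let $G$ be one of their limit points along the fixed sequence. Then $G\succeq0$ and $G\in\mathcal G$, and (3) gives $f=h^TGh$. **Q.E.D.**

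## 3 Robust Quadratic Matrix Inequalities and Quartic Inequalities

The obstruction can be seen in a small example. For $\epsilon,r>0$, the matrix
$$\begin{bmatrix}v^2+\epsilon^2&r\epsilon\\ r\epsilon&u^2+\epsilon^2\end{bmatrix}$$
is positive semidefinite whenever $u^2+v^2\ge r^2$. With $\sigma=v-u\ne0$, its quadratic form at $(1,t)$ equals
$$\Big(v+\frac{r\epsilon}{\sigma}\,t\Big)^2+\Big(ut-\frac{r\epsilon}{\sigma}\Big)^2+\epsilon^2\Big(1-\frac{r^2}{\sigma^2}\Big)(1+t^2).$$
This certifies nonnegativity for $|\sigma|\ge r$, but it involves the function $1/\sigma$. The next lemma shows that, as $\epsilon\to0$, every certificate must reproduce this function. It also gives a quartic with the same behavior.

**Lemma 3.1.** *Let $\sigma\in\mathbb R$, and write $u=\xi$ and $v=\xi+\sigma$.*

*(i) If the vector polynomial $g(\xi,t)=\sum g_{ij}\xi^it^j$ satisfies*
$$\|g\|^2=(v^2+a_1)+2bt+(u^2+a_2)t^2\tag{4}$$
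*for constants $a_1,a_2,b$, then $|\sigma\,g_{10}^Tg_{01}-b|\le\sqrt{a_1a_2}$.*

*(ii) If the vector polynomial $g(\xi)=\sum g_i\xi^i$ satisfies*
$$\|g\|^2=u^2v^2+\epsilon(v^2-rv+\epsilon)\tag{5}$$
*for constants $\epsilon,r>0$, then $|2\sigma\,g_0^Tg_2-r\epsilon|\le4\epsilon^{3/2}$.*

**Proof.** (i) Leading terms cannot cancel in a sum of squares, so $g$ has degree at most one in each variable. Setting $(\xi,t)=(-\sigma,0)$ gives $\|g_{00}-\sigma g_{10}\|^2=a_1$. Setting $\xi=0$ gives $\|g_{01}\|^2=a_2$ and $g_{00}^Tg_{01}=b$. Now apply the Cauchy–Schwarz inequality to $g_{00}-\sigma g_{10}$ and $g_{01}$.

(ii) Here $g$ has degree two, so $g=uv\,g_2+v\alpha+\gamma$ for some vectors $\alpha,\gamma$. The terms of degree four and three in (5) give $\|g_2\|=1$ and $g_2^T\alpha=0$. Since $g_0=\sigma\alpha+\gamma$, the number $e:=g_0^Tg_2$ equals $\gamma^Tg_2$. What remains of (5) is
$$2e\,v(v-\sigma)+\|v\alpha+\gamma\|^2=\epsilon(v^2-rv+\epsilon).$$
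The constant terms give $\|\gamma\|=\epsilon$, so $|e|\le\epsilon$. The quadratic terms give $\|\alpha\|^2=\epsilon-2e\le3\epsilon$. The linear terms then give
$$|2\sigma e-r\epsilon|=2|\alpha^T\gamma|\le2\sqrt3\,\epsilon^{3/2}\le4\epsilon^{3/2}.$$
**Q.E.D.**

We can now prove the main result.

**Theorem 3.2.** *Let $n\ge2$, and suppose that either*

*(A) $m\ge2$ and $d\ge2$, or*

*(B) $m=1$ and $d\ge4$.*

*Let $D\subseteq D'\subseteq\mathbb R^n$, where $D$ has nonempty interior and $D'$ is not dense. Then no LMI set $\mathcal K$ satisfies*
$$\mathcal P_+(D')\subseteq\mathcal K\subseteq\mathcal P_+(D).\tag{6}$$
*In particular, no safe LMI set is $\rho$-tight for any finite $\rho\ge1$.*

**Proof.** Suppose that $\mathcal K$ has size $N$ and satisfies (6). Choose $x^*$ and $r>0$ such that $D'$ misses the open ball of radius $4r$ about $x^*$. Let $\Pi$ be a two-dimensional plane through $x^*$ and an interior point of $D$. Let $\Delta$ be an open disc in $\Pi$ that is contained in $D$.

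*Step 1: choice of a line.* In case (A), apply Lemma 2.2 on $Z=\Delta\times\mathbb R$ to the functionals
$$\ell_{(x,\tau)}(q)=y^Tq(x)y,\qquad y=(1,\tau,0,\dots,0)^T.$$
Pick $(x_0,\tau_0)\in Z$ with $\varphi(x_0,\tau_0)\ne0$ and $x_0\ne x^*$. Introduce orthonormal coordinates $(s,\xi)$ on $\Pi$, with origin $x^*$, such that $x_0$ lies on the line $\xi=0$. Put $t=\tau-\tau_0$ and $\zeta=(\xi,t)$.

In case (B), do the same with $Z=\Delta$ and $\ell_x(q)=q(x)$. There is then no variable $\tau$, and $\zeta=\xi$.

In both cases $\varphi$ does not vanish identically on the line $\zeta=0$. Let $\Gamma$ be the interval $\{s\mid(s,0)\in\Delta\}$ with the finitely many zeros of $\varphi$ on this line removed. Apply Lemma 2.3 with $\Omega=Z\cap\{\varphi\ne0\}$ to obtain $h$ and $\mathcal G$.

Let $h_{[ij]}(s)$ be the coefficient vector of $\xi^it^j$ in $h$ in case (A), and let $h_{[i]}(s)$ be that of $\xi^i$ in case (B). Define, respectively,
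$$V=\{h_{[10]}^TGh_{[01]}\mid G\in\mathcal G\}\qquad\text{or}\qquad V=\{h_{[0]}^TGh_{[2]}\mid G\in\mathcal G\}.$$
This is a linear space of functions on $\Gamma$, of dimension at most $p$.

*Step 2: test mappings.* For $x\in\mathbb R^n$, let $(s,\xi)$ be the coordinates of its orthogonal projection onto $\Pi$, and let $\omega$ be its distance from $\Pi$. Thus $\omega^2$ is a quadratic polynomial in $x$. Given $c\in\mathbb R$, $\epsilon>0$ and $\delta\in(0,1]$, put
$$u=\xi/\delta,\qquad v=\xi/\delta+s-c.$$
In case (A), let
$$q(x)=T^T\begin{bmatrix}v^2+\omega^2+\epsilon^2&r\epsilon\\ r\epsilon&u^2+\omega^2+\epsilon^2\end{bmatrix}T,\qquad T=\begin{bmatrix}1&0\\-\tau_0/\delta&1/\delta\end{bmatrix},\tag{7}$$
padded with zero rows and columns if $m>2$. Note that $T(1,\tau)^T=(1,t/\delta)^T$. In case (B), let
$$q(x)=u^2v^2+\epsilon(v^2-rv+\epsilon+\omega^2).\tag{8}$$

We claim that $q(x)\succeq0$ unless $|u|$, $|v|$ and $\omega$ are all less than $r$. The middle matrix in (7) has positive diagonal entries and determinant at least $\epsilon^2(u^2+v^2+\omega^2-r^2)$, which proves the claim in case (A). If (8) is negative, then
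$$v^2+\epsilon+\omega^2<rv\qquad\text{and}\qquad u^2v^2<\epsilon rv.$$
The first inequality gives $0<v<r$, $\omega<r$ and $\epsilon<rv$. The second then gives $u^2<\epsilon r/v<r^2$. This proves the claim in case (B).

Since $s-c=v-u$ and $\xi=\delta u$, we have in both cases
$$q(x)\not\succeq0\quad\Longrightarrow\quad|s-c|<2r,\quad|\xi|<r,\quad\omega<r.\tag{9}$$

*Step 3: the moving pole.* Let $|c|\le r$. The inequalities in (9) imply $\|x-x^*\|^2<11r^2$, and hence $x\notin D'$. Therefore $q\in\mathcal P_+(D')\subseteq\mathcal K$ for all $\epsilon$ and $\delta$.

Let $f(s,\zeta)$ be the right-hand side of (4) in case (A), with $a_1=a_2=\epsilon^2$ and $b=r\epsilon$. Let it be the right-hand side of (5) in case (B). In both cases take $\sigma=s-c$. Then $f$ does not depend on $\delta$, and $\ell_z(q)=f(s,\zeta/\delta)$ on $Z$. By Lemma 2.2, $f$ satisfies (2). Hence $f=h^TGh$ for some positive semidefinite $G\in\mathcal G$.

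For each $s\in\Gamma$, apply Lemma 3.1 to $g=G^{1/2}h(s,\cdot)$ and divide by $r\epsilon$. We obtain a function $e_{c,\epsilon}\in V$ with
$$|(s-c)\,e_{c,\epsilon}(s)-1|\le\max\{\epsilon,4\sqrt\epsilon\}/r\quad\text{for all }s\in\Gamma.$$
Here $s\ne c$, because $\Delta\subseteq D'$ implies $|s|\ge4r$ on $\Gamma$.

A finite-dimensional space of functions is closed under pointwise limits. Letting $\epsilon\to0$, we find that $1/(s-c)$ belongs to $V$ for every $c\in[-r,r]$. These functions are linearly independent on $\Gamma$, which contradicts $\dim V\le p$. **Q.E.D.**

For $2\times2$ QMIs the assumption on $D'$ is sharp.

**Corollary 3.3.** *Let $d=m=2$ and $n\ge2$. Let $D\subseteq D'\subseteq\mathbb R^n$, where $D$ has nonempty interior. An LMI set satisfying (6) exists if and only if $D'$ is dense in $\mathbb R^n$.*

**Proof.** If $D'$ is dense, then $\mathcal P_+(D')=\mathcal P_+(\mathbb R^n)$ is an LMI set by Proposition 2.1. Otherwise Theorem 3.2 applies. **Q.E.D.**

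The special case $D=D'=B_1$ is the exact representation problem left open in [15].

The mappings (7) are themselves co-centered: they have no linear terms when expanded about the point $(s,\xi)=(c,0)$ of $\Pi$. They are also convex in the semidefinite order. Thus the LMI of [15] for co-centered mappings depends in an essential way on the position of the center. If the center may lie anywhere outside the ball, even a finite tightness factor is impossible.

## 4 General Robust Polynomial Matrix Inequalities

Theorem 3.2 leaves three cases: one variable, affine mappings, and scalar polynomials of degree at most three. The first two are classical, so we turn to cubics.

Write $\hat x=(1,x^T)^T$. Let $\mathcal K_{\rm cub}$ be the set of polynomials
$$f(x)=\lambda(1-\|x\|^2)+\hat x^T\Big(P+\sum_{k=1}^nx_kW_k\Big)\hat x,\tag{10}$$
where $\lambda\ge0$ and the matrices $P,W_1,\dots,W_n\in\mathcal S^{n+1}$ satisfy
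$$\begin{bmatrix}P&W_1&\cdots&W_n\\ W_1&P&&\\ \vdots&&\ddots&\\ W_n&&&P\end{bmatrix}\succeq0.\tag{11}$$
Block arrow conditions such as (11) are the standard safe approximation of an affinely perturbed LMI [2].

**Theorem 4.1.** *Let $m=1$ and $d=3$. The LMI set $\mathcal K_{\rm cub}$ has size $(n+1)^2+1$. It is safe and $(1+6\sqrt n)$-tight.*

**Proof.** Evaluating (11) at $\hat x\otimes z$ for all $z$ gives $(1+\|x\|^2)P+2\sum_kx_kW_k\succeq0$. Since $P\succeq0$, it follows that $P+\sum_kx_kW_k\succeq0$ on $B_1$. Hence $\mathcal K_{\rm cub}$ is safe.

Now let $f\ge0$ on $B_\rho$, where $\rho=1+6\sqrt n$. Put
$$\lambda=\inf_{\|x\|<1}\frac{f(x)}{1-\|x\|^2}\ge0,\qquad \tilde f=f-\lambda(1-\|x\|^2).$$
Then $\tilde f\ge0$ on $B_1$, and $\tilde f\ge f\ge0$ on $B_\rho\setminus B_1$. Moreover, $\tilde f$ has a zero $\bar x\in B_1$. Otherwise $\tilde f\ge\mu>0$ on $B_1$, and the infimum would be at least $\lambda+\mu$.

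The point $\bar x$ is an interior minimizer of $\tilde f$ over $B_\rho$. Thus
$$\tilde f(\bar x+u)=u^TAu+\kappa(u),$$
where $A\succeq0$ and $\kappa$ is a cubic form. Use this at $\pm u$ with $\|u\|=6\sqrt n$. By homogeneity we get
$$|\kappa(u)|\le\frac{\|u\|}{6\sqrt n}\,u^TAu\quad\text{for all }u\in\mathbb R^n.\tag{12}$$

The set $\mathcal K_{\rm cub}$ is invariant under an orthogonal substitution $x\mapsto Ox$. Indeed, this substitution acts on (11) by congruence with $\operatorname{diag}(1,O)\otimes\operatorname{diag}(1,O)$. We may therefore assume that $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with $\alpha_1\ge\dots\ge\alpha_n\ge0$.

Let $e_1,\dots,e_n$ be the unit vectors, and put $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. We claim that
$$|\partial_k\kappa(w)|\le\frac{w^TAw}{2\sqrt n}\quad\text{for all }w\in E_k.\tag{13}$$
It suffices to prove this for $A\succ0$, because (12) remains true for $A+\epsilon I$ and we may let $\epsilon\to0$.

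Write $|w|_A=(w^TAw)^{1/2}$. On $E_k$ we have $\|w\|\le|w|_A/\sqrt{\alpha_k}$, so (12) gives
$$|\kappa(w)|\le\frac{|w|_A^3}{6\sqrt{n\alpha_k}}.$$
By Banach's theorem [1], the maximum modulus of a symmetric trilinear form over triples of Euclidean unit vectors is attained at three equal vectors. Apply this on $(E_k,|\cdot|_A)$ to the trilinear form $\kappa(\cdot,\cdot,\cdot)$ associated with $\kappa$. Since $\partial_k\kappa(w)=3\kappa(w,w,e_k)$ and $|e_k|_A=\sqrt{\alpha_k}$, we obtain (13).

Define $C_k\in\mathcal S^n$ by
$$u^TC_ku=\int_0^1\partial_k\kappa(u_1,\dots,u_{k-1},\theta u_k,0,\dots,0)\,d\theta.$$
Telescoping gives $\kappa(u)=\sum_ku_k\,u^TC_ku$. Since $A$ is diagonal, (13) gives $\pm C_k\preceq A/(2\sqrt n)$. As $\sum_k|\bar x_k|\le\sqrt n$, it follows that
$$P_0:=A-\sum_k\bar x_kC_k\succeq A/2.$$

Let $H=[-\bar x\ \ I]$, so that $x-\bar x=H\hat x$. Then (10) holds with $P=H^TP_0H$ and $W_k=H^TC_kH$. To verify (11), take $z_0,\dots,z_n\in\mathbb R^{n+1}$ and put $b_k=|Hz_k|_A$. The quadratic form of (11) at $(z_0,\dots,z_n)$ is at least
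$$\frac12\sum_{k=0}^nb_k^2-\frac{b_0}{\sqrt n}\sum_{k=1}^nb_k=\frac12\sum_{k=1}^n\Big(b_k-\frac{b_0}{\sqrt n}\Big)^2\ge0.$$
Hence $f\in\mathcal K_{\rm cub}$. **Q.E.D.**

This completes the classification, which does not depend on the shape of the uncertainty set.

**Theorem 4.2.** *Let $n,d,m\ge1$, and let $D\subset\mathbb R^n$ be a compact convex set with the origin in its interior. The following statements are equivalent.*

1. *For some finite $\rho\ge1$, there is an LMI set $\mathcal K$ with $\mathcal P_+(\rho D)\subseteq\mathcal K\subseteq\mathcal P_+(D)$.*
2. *For every $\rho>1$, there is such an LMI set.*
3. *Either $n=1$, or $d=1$, or $m=1$ and $d\le3$.*

**Proof.** Statement 2 trivially implies 1, and 1 implies 3 by Theorem 3.2.

Assume 3. We first find, for the unit ball, a safe LMI set $\mathcal K_0$ that is $\rho_0$-tight for some finite $\rho_0$.

- If $n=1$, then $q\succeq0$ on $[-1,1]$ if and only if the matrix polynomial $(1+t^2)^dq(2t/(1+t^2))$ is positive semidefinite on $\mathbb R$. Univariate positive semidefinite matrix polynomials of bounded degree form an LMI set [11], so we can take $\rho_0=1$.
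- If $d=1$, require $q(x)\succeq0$ for all $x\in\{-1,1\}^n$. This gives $\rho_0=\sqrt n$.
- If $m=1$ and $d\le3$, take $\mathcal K_0=\mathcal K_{\rm cub}\cap\mathcal P$.

Given $\rho>1$, choose $r>0$ with $D+B_{r\rho_0}\subseteq\rho D$. Cover $D$ by finitely many balls $x_j+B_r$ with $x_j\in D$. The mappings $q$ for which $x\mapsto q(x_j+rx)$ belongs to $\mathcal K_0$ for every $j$ form an LMI set. This set lies between $\mathcal P_+(\rho D)$ and $\mathcal P_+(D)$. **Q.E.D.**

The covering can be exponentially large in $n$, and statement 2 makes no claim for $\rho=1$.

## 5 Applications in Robust Optimization with a Safety Margin

We return to $d=m=2$. This case includes the robust second order cone constraint $\|(q_1(x),q_2(x))\|\le q_0(x)$ with quadratic entries. By Theorem 3.2, an LMI approximation of such constraints needs some further allowance besides inflation of the ball.

A natural allowance is a fraction of the nominal value $q(0)$. We call $\mathcal K$ *$(\rho,\eta)$-tight* if
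$$q+\eta\,q(0)\in\mathcal K\quad\text{for all }q\in\mathcal P_+(B_\rho).$$
For affine $q$ we have $q(x)+\eta q(0)=(1+\eta)\,q(x/(1+\eta))$, so the margin is just a further inflation. For quadratic mappings it changes the answer, and an exponentially small margin is enough.

**Theorem 5.1.** *Let $d=m=2$ and $\rho>1$, and let $k$ be a positive integer. There is a safe LMI set of size $2\binom{n+k}{k}+2$ that is $(\rho,\eta)$-tight for every $\eta\ge\rho^{-2k}$.*

**Proof.** Put $\beta=\|x\|^2/\rho^2$ and $\pi=1+\beta+\dots+\beta^{k-1}$. (This multiplier is suggested by the Drury–Arveson kernel of operator theory.) Call a $2\times2$ polynomial matrix a *square of order $k$* if it equals $W(x)^TW(x)$ for a rectangular polynomial matrix $W$ of degree at most $k$. This condition is expressed by a positive semidefinite Gram matrix of size $2\binom{n+k}{k}$.

Let $\mathcal K$ consist of those $q$ for which there is a $2\times2$ matrix $S\succeq0$ such that
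$$\pi\,(q-\rho^{-2k}S)+\beta^kS\quad\text{is a square of order }k.\tag{14}$$
On $B_1$ we have $\beta^k\le\rho^{-2k}\le\rho^{-2k}\pi$, so (14) implies $\pi q\succeq0$ there. Thus $\mathcal K$ is safe.

Let $q\in\mathcal P_+(B_\rho)$. It suffices to show that
$$\pi q+\beta^kq(0)\quad\text{is a square of order }k.\tag{15}$$
Indeed, $(\eta-\rho^{-2k})\pi q(0)$ is also a square of order $k$, so $q+\eta q(0)$ then satisfies (14) with $S=q(0)$.

For $y\in\mathbb R^2$, let $M(y)\in\mathcal S^{n+1}$ be the matrix of $y^Tq(x)y$ as a quadratic form in $(1,x/\rho)$. Its entries are quadratic forms in $y$. By the S-lemma [17], for each $y$ there is $\lambda(y)\ge0$ with
$$M(y)\succeq\lambda(y)\operatorname{diag}(1,-I).$$
The upper left entry shows that $y^Tq(0)y\ge\lambda(y)$.

Introduce a variable $z_w$ for every word $w$ of length $|w|\le k$ in the letters $1,\dots,n$, including the empty word. For $|w|<k$, put $\hat z_w=(z_w,z_{w1},\dots,z_{wn})^T$. Consider the bi-quadratic form
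$$\Phi(y,z)=\sum_{|w|<k}\hat z_w^TM(y)\hat z_w+y^Tq(0)y\sum_{|w|=k}z_w^2.$$
It satisfies
$$\Phi(y,z)\ge\lambda(y)\Big(\sum_{|w|<k}z_w^2-\sum_{0<|w|\le k}z_w^2+\sum_{|w|=k}z_w^2\Big)=\lambda(y)\,z_\emptyset^2\ge0.$$
By Proposition 2.1, $\Phi$ is a sum of squares of bilinear forms. Substitute $z_w=\prod_i(x_{w_i}/\rho)$. Then $\sum_{|w|=j}z_w^2=\beta^j$, and $\Phi$ becomes $y^T(\pi q(x)+\beta^kq(0))y$. This proves (15). **Q.E.D.**

The argument of Section 3 gives a lower bound that applies to every LMI, however it is constructed.

**Theorem 5.2.** *Let $d=m=2$, $n\ge2$, $\rho\ge1$ and $\eta>0$. If a safe LMI set of size $N$ is $(\rho,\eta)$-tight, then*
$$\eta\ge(864\,\rho)^{-(N+1)(N+2)}.$$

**Proof.** Let $\mathcal K$ be such a set. Carry out Steps 1 and 2 of the proof of Theorem 3.2, case (A), with the following data: $x^*=0$, a plane $\Pi$ through the origin, its open unit disc $\Delta$, and $r=\rho/2$. These two steps do not involve $D'$. The set $\Gamma$ is now $(-1,1)$ with finitely many points removed, and $\dim V\le p$.

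Let $c\in[2\rho,3\rho]$ and $\epsilon=c\sqrt\eta$. On $B_\rho$ we have $|s-c|\ge\rho=2r$. By (9), the mapping $q$ in (7) lies in $\mathcal P_+(B_\rho)$. Hence $q+\eta q(0)\in\mathcal K$ for every $\delta\in(0,1]$.

At the origin we have $u=\omega=0$ and $v=-c$, whatever the value of $\delta$. Therefore $\ell_z(q+\eta q(0))=f(s,\zeta/\delta)$, where $f$ is the right-hand side of (4) with
$$\sigma=s-c,\qquad a_1=(2+\eta)\epsilon^2,\qquad a_2=(1+\eta)\epsilon^2,\qquad b=(1+\eta)r\epsilon.$$
Note that $\sqrt{a_1a_2}/b\le\sqrt2\,\epsilon/r\le9\sqrt\eta$, and that $|s-c|\ge\rho$ on $\Gamma$. As in Step 3, Lemmas 2.2, 2.3 and 3.1(i) give a function $e_c\in V$ with
$$\Big|e_c(s)-\frac1{s-c}\Big|\le\frac{9\sqrt\eta}{\rho}\quad\text{for all }s\in\Gamma.\tag{16}$$

Take $c_j=2\rho+j\rho/p$ for $j=0,\dots,p$. Since $\dim V\le p$, there is a relation $\sum_j\mu_je_{c_j}=0$ with $\max_j|\mu_j|=|\mu_i|=1$ for some $i$. Consider
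$$F(s)=\Big(\prod_{j=0}^p(s-c_j)\Big)\sum_{j=0}^p\frac{\mu_j}{s-c_j},$$
a polynomial of degree at most $p$. We have $|s-c_j|\le4\rho$ on $[-1,1]$. By (16) and continuity,
$$\max_{[-1,1]}|F|\le36(p+1)\sqrt\eta\,(4\rho)^p.$$

Chebyshev's inequality for polynomials of degree at most $p$ gives $|F(c)|\le(2|c|)^p\max_{[-1,1]}|F|$ whenever $|c|\ge1$. Hence
$$|F(c_i)|\le36(p+1)\sqrt\eta\,(24\rho^2)^p.$$
On the other hand,
$$|F(c_i)|=\prod_{j\ne i}|c_i-c_j|=\Big(\frac\rho p\Big)^pi!\,(p-i)!\ \ge\ \Big(\frac{\rho}{2p}\Big)^pp!\ \ge\ \Big(\frac\rho6\Big)^p.$$
Since $p\ge3$, we have $36(p+1)\le6^p$. Combining the estimates gives $1\le\sqrt\eta\,(864\rho)^p$. The theorem follows because $2p=(N+1)(N+2)$. **Q.E.D.**

**Corollary 5.3.** *Let $d=m=2$, and fix $n\ge2$ and $\rho>1$. Let $N(\eta)$ be the least size of a safe $(\rho,\eta)$-tight LMI set. There are constants $\gamma_1,\gamma_2>0$ such that, for all sufficiently small $\eta>0$,*
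$$\gamma_1(\log1/\eta)^{1/2}\le N(\eta)\le \gamma_2(\log1/\eta)^n.$$

**Proof.** The lower bound follows from Theorem 5.2. For the upper bound, take $k=\lceil\log(1/\eta)/(2\log\rho)\rceil$ in Theorem 5.1. **Q.E.D.**

We have not determined the exact growth rate of $N(\eta)$. We also do not know whether the factor $O(\sqrt n)$ in Theorem 4.1 can be improved substantially by an LMI of polynomial size.
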